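\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}

\title{The optimal degree principle for sets defined by few power sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Riener showed that a non-empty semi-algebraic set described by $d$ power sums contains a point with at most $2d+1$ distinct coordinates. We prove that the optimal bound is $2d-2$ for every $d\geq 2$. More precisely, if the parity of the ordered exponents changes $s$ times, the optimal bound is $2d-1-s$ for $s\geq1$ and $d$ for $s=0$. We also reduce the number of orbit types to be tested in $n$ variables from $O(n^{2d})$ to $O(n^{d-2})$, which is the optimal order, and we show that no bound in terms of $d$ exists for arbitrary generators of the symmetric polynomials.
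\end{abstract}
\maketitle

\section{Introduction}
Many questions about real symmetric polynomials can be decided on the set $A_k\subset\R^n$ of points with at most $k$ distinct coordinates. The model result is the \emph{degree principle} of Timofte \cite{Tim}: a non-empty semi-algebraic set described by symmetric polynomials of degree at most $d$, where $d\geq2$, meets $A_d$. Such polynomials depend only on the first $d$ power sums $p_j=X_1^j+\dots+X_n^j$. Riener \cite[Theorem 2.6]{Rie} extended the principle to sets described by polynomials in any $d$ power sums $p_{j_1},\dots,p_{j_d}$, with $j_1<\dots<j_d$. If some exponent is odd, such a set is empty or meets $A_k$ for $k=\min\{j_d,2d+1\}$. If all exponents are even, it is empty or contains a non-negative point with at most $d$ distinct non-zero coordinates. Deciding emptiness is thereby reduced to $O(n^{2d})$ problems in at most $2d+1$ variables, one for each partition of $n$ into at most $2d+1$ parts.

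Friedl, Riener and Sanyal \cite[Section 3]{FRS} ask for the smallest admissible $k$ and observe that $k\geq d$ for reasons of dimension. Two situations are well understood. For the exponents $1,\dots,d$, the multiplicities of the coordinates of extremal points were described by Arnold \cite{Arn}, and Lien and Schabert \cite{LS} have refined this description to obtain smaller test sets. For arbitrary exponents on the non-negative orthant, and hence for even exponents on $\R^n$, the analogous description is due to Ursell \cite{Urs}; see also Acevedo, Blekherman, Debus and Riener \cite{ABDR}. Sparsity with respect to the elementary symmetric polynomials was studied by Riener and Schabert \cite{RS}. For arbitrary power sums on all of $\R^n$, however, we know of no result narrowing the gap between $d$ and $2d+1$.

In this note we close the gap: the optimal bound is $2d-2$ for all $d\geq2$. Section 2 contains an upper bound which depends on the parities of the exponents. It is smaller than $\min\{j_d,2d+1\}$ for every set of exponents other than $\{1,\dots,d\}$. Moreover, only about half of the coordinate values need to be repeated, so that $O(n^{d-2})$ partitions suffice. In Section 3 we prove the matching lower bounds, which is the harder part. We also answer the question at the end of \cite{Rie}, whether the principle depends on the choice of generators.

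\section{Sharpening the degree principle}

Throughout, $J=\{j_1<\dots<j_d\}$ is a non-empty set of positive integers. A polynomial is \emph{$J$-sparse} if it lies in $\R[p_{j_1},\dots,p_{j_d}]$, and a semi-algebraic set $S\subset\R^n$ is $J$-sparse if it has a description by $J$-sparse polynomials. Together with a point $y$, such a set contains the variety
$$H_J(y):=\{x\in\R^n\,:\,p_j(x)=p_j(y)\text{ for all }j\in J\}.$$

\begin{definition}
Let $s=s(J)$ be the number of indices $i<d$ for which $j_{i+1}-j_i$ is odd, and put
$$\ell(J):=\begin{cases}2d-1-s&\text{if $j_1$ is even,}\\ \max\{d,\,2d-2-s\}&\text{if $j_1$ is odd.}\end{cases}$$
Let $B_k$ be the set of those $x\in\R^n$ for which $\{1,\dots,n\}$ can be divided into at most $k$ blocks, at most $\lceil k/2\rceil$ of them with more than one element, so that $x$ is constant on each block.
\end{definition}

The set $B_k$ is a finite union of linear subspaces, hence closed, and $B_k\subset A_k\cap B_{k+1}$.

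\begin{thm}\label{thm:upper}
Let $S\subset\R^n$ be a non-empty $J$-sparse semi-algebraic set.
\begin{enumerate}
\item The set $S$ meets $B_{\ell(J)}$. In particular, it contains a point with at most $\ell(J)$ distinct coordinates.
\item If all elements of $J$ are even, then $S$ contains a non-negative point of $B_d$.
\item If all elements of $J$ are odd, then $S$ meets $A_d$.
\end{enumerate}
\end{thm}

Part (2) is essentially contained in \cite{Urs,ABDR}, and we include it because it follows from the proof of (1). For a partition $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ of $n$, let $L_\vartheta\subset\R^n$ be the subspace on which the first $\vartheta_1$ coordinates agree, the next $\vartheta_2$ coordinates agree, and so on. Parts (1) and (2) give the following.

\begin{cor}\label{cor:upper}
Let $d\geq2$. Every non-empty $J$-sparse semi-algebraic set meets $B_{2d-2}$. Thus it meets $L_\vartheta$ for a partition $\vartheta$ with at most $2d-2$ parts, of which at most $d-1$ exceed $1$. For fixed $d$ there are $O(n^{d-2})$ such partitions.
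\end{cor}

As in \cite{Rie}, the coordinates of a suitable minimizer will be roots of a univariate polynomial with few terms. For a finite set $E=\{e_0<\dots<e_r\}$ of non-negative integers, let $D(E)$ be the number of odd gaps $e_{i+1}-e_i$ plus twice the number of even gaps. Then $D(E)\leq e_r-e_0$, the two sides have the same parity, and deleting elements of $E$ does not increase $D(E)$. Since $D(J)=2d-2-s$, we see in passing that $\ell(J)<j_d$ unless $J=\{1,\dots,d\}$. We use Descartes' rule in the following classical form.

\begin{prop}[Descartes' rule of signs]\label{prop:des}
A non-zero polynomial $P\in\R[T]$ with exponents in $E$ has at most $|E|-1$ positive roots, at most $|E|-1$ negative roots, and at most $D(E)$ non-zero real roots, all counted with multiplicity.
\end{prop}

The last bound holds because two consecutive terms of $P$ contribute exactly one sign variation to $P(T)$ and $P(-T)$ together if their gap is odd, and at most two otherwise.

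\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $y\in S$, and write $H:=H_J(y)$ and $\ell:=\ell(J)$.

$(1)$ We first choose an auxiliary exponent $c\notin J$.
\begin{itemize}
\item If $j_1$ is even, let $c:=1$.
\item If $j_1$ is odd and some gap $j_{i+1}-j_i$ is even, let $c:=j_i+1$ for one such $i$.
\item If $j_1$ and all gaps are odd, let $c:=j_d+1$.
\end{itemize}
In each case $J':=J\cup\{c\}$ satisfies $D(J')=\ell$, and $u:=\min J'$ is odd. Furthermore, $c$ is even or $J$ contains an even number $e$ with $c<2e$.

To avoid the singularities of $H$ we use a penalty function, as in McShane's proof of the multiplier rule \cite{McS}. For $M\geq1$ let
$$F_M(x):=p_c(x)+M\sum_{j\in J}\bigl(p_j(x)-p_j(y)\bigr)^2 .$$
By the choice of $c$, we have $F_M(x)\geq F_1(x)\to\infty$ as $\|x\|\to\infty$. So $F_M$ has a global minimizer $\xi^{(M)}$. From $F_M(\xi^{(M)})\leq p_c(y)$ it follows that these minimizers are bounded and that their accumulation points for $M\to\infty$ lie in $H$. As $B_\ell$ is closed, it suffices to show that each $\xi=\xi^{(M)}$ lies in $B_\ell$.

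Put $Q(T):=T^c+2M\sum_{j\in J}(p_j(\xi)-p_j(y))T^j$. Expanding $F_M(x)-F_M(\xi)$ gives
\begin{equation}\label{eq:min}
\sum_{i=1}^n\bigl(Q(x_i)-Q(\xi_i)\bigr)+M\sum_{j\in J}\bigl(p_j(x)-p_j(\xi)\bigr)^2\geq0\qquad\text{for all }x\in\R^n.
\end{equation}
Write $Q'(T)=T^{u-1}\Lambda(T)$. The polynomial $\Lambda$ is non-zero and has exponents in $J'-u=\{0=e_0<e_1<\dots<e_d\}$.

Every coordinate of $\xi$ is a root of $\Lambda$. For $\xi_i\neq0$ this follows from the first order condition $Q'(\xi_i)=0$. If $\xi_i=0$, replace this coordinate by a small number $h$. Then \eqref{eq:min} reads $\Lambda(0)h^u/u+O(|h|^{u+1})\geq0$, and $\Lambda(0)=0$ because $u$ is odd.

We give each real root $t$ of $\Lambda$ a weight $\omega(t)\geq1$. For $t\neq0$ it is the multiplicity. If $0$ is a root of multiplicity $e_i$, we set $\omega(0):=D(\{e_0,\dots,e_i\})$. In both cases $\Lambda$ changes sign at $t$ if and only if $\omega(t)$ is odd. If $e_i$ is the lowest exponent occurring in $\Lambda$, Proposition \ref{prop:des} yields
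$$\sum_t\omega(t)\leq D(\{e_0,\dots,e_i\})+D(\{e_i,\dots,e_d\})=\ell .$$
Hence $\xi\in A_\ell$.

Call $t$ \emph{repeated} if it occurs at least twice in $\xi$. As in \cite{Arn,ABDR}, repeated values are restricted by a second order condition: we claim that $\Lambda$ passes from negative to positive at every repeated $t$ of weight $1$. Replace two copies of $t$ by $t+h$ and $t-h$. If $t\neq0$, then \eqref{eq:min} gives $Q''(t)h^2+O(h^4)\geq0$. Since $Q''(t)=t^{u-1}\Lambda'(t)$ and the root is simple, $\Lambda'(t)>0$. If $t=0$, then $\omega(0)=1$ means that $e_1$ is odd and is the multiplicity of $0$. So $v:=u+e_1$ is the smallest even element of $J'$, and the lowest term of $Q$ is $\lambda T^v$ with $\lambda\neq0$. The replacement leaves the odd power sums unchanged, so \eqref{eq:min} gives $2\lambda h^v+O(|h|^{v+1})\geq0$. Therefore $\lambda>0$, and the claim follows.

Suppose that there are $r$ repeated values, $a$ of them of weight $1$. Between two consecutive ones of these $a$ values, $\Lambda$ has a root at which it passes from positive to negative. This root has odd weight, so by the claim it is not repeated or has weight at least $3$. Consequently
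$$\ell\geq\sum_t\omega(t)\geq a+2(r-a)+(a-1)=2r-1 .$$
Thus $r\leq\lceil\ell/2\rceil$ and $\xi\in B_\ell$.

$(2)$ Here $c=u=1$. The point $\xi$ has no positive coordinate, since changing its sign would decrease $F_M$, and no zero coordinate, since $\Lambda(0)=1$. The negative roots of $\Lambda$ have total weight at most $d$, so the same count on the negative axis gives $\xi\in B_d$. We obtain a non-positive point $x\in H\cap B_d$, and $-x$ is the required point.

$(3)$ Let $k$ be minimal with $H\cap A_k\neq\emptyset$ and suppose that $k>d$. Choose $x$ in the closed set $H\cap A_k$ with $\max_i|x_i|$ minimal. If $x$ has two coordinates $t$ and $-t$ with $t\neq0$, replace such pairs by zeros until one of the two values disappears. The new point is in $H\cap A_k$ and its largest absolute value has not increased. We may thus assume that the $k$ values of $x$ satisfy $|v_1|>\dots>|v_k|$. Let $\mu_1,\dots,\mu_k$ be their multiplicities.

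Put $\gamma(t):=(t^{j-1})_{j\in J}$, so that $\gamma(t)=\gamma(|t|)$. By Proposition \ref{prop:des}, the determinant $\det(\gamma(t_1),\dots,\gamma(t_d))$ does not vanish for $|t_1|>\dots>|t_d|>0$, and hence it has constant sign there. Keep $v_{d+2},\dots,v_k$ fixed and replace $v_{d+1}$ by a nearby parameter $t$. The implicit function theorem provides smooth functions $v_1(t),\dots,v_d(t)$ for which the resulting point stays in $H$. By Cramer's rule,
$$v_1'(t)=-\frac{\mu_{d+1}}{\mu_1}\cdot\frac{\det\bigl(\gamma(t),\gamma(v_2(t)),\dots,\gamma(v_d(t))\bigr)}{\det\bigl(\gamma(v_1(t)),\dots,\gamma(v_d(t))\bigr)} .$$
This is non-zero and of one sign for all $t\neq0$ near $v_{d+1}$. So $v_1(t)$ is strictly monotone near $v_{d+1}$, even if $v_{d+1}=0$. We can therefore decrease $|v_1|$ within $H\cap A_k$, contrary to the choice of $x$.
\end{proof}

\section{Optimality of the bounds}

For $n\geq d$ the image of $\R^n$ under $(p_{j_1},\dots,p_{j_d})$ has dimension $d$, so it is not the image of $A_{d-1}$ (compare \cite[Proposition 9]{FRS}). Thus the number of distinct coordinates in Theorem \ref{thm:upper} is optimal whenever it equals $d$, in particular for $s=0$ and $s=d-1$. The next theorem shows that almost twice as many may be needed.

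\begin{thm}\label{thm:lower}
Let $1\leq s\leq d-1$.
\begin{enumerate}
\item There is a set $J$ with $|J|=d$, $s(J)=s$ and $j_1=2$ such that, for every $n\geq\ell(J)=2d-1-s$, some non-empty $J$-sparse variety in $\R^n$ contains no point with fewer than $\ell(J)$ distinct coordinates.
\item If $s\geq2$, the same holds with $j_1=1$ and $\ell(J)=\max\{d,2d-2-s\}$.
\end{enumerate}
\end{thm}

The set $J$ does not depend on $n$. So the theorem includes the range $n\geq j_d$, in which the power sums involved belong to the generating set $p_1,\dots,p_n$.

\begin{cor}[Optimal degree principle]
Let $d\geq2$. The least $k$ such that $A_k$ meets every non-empty $J$-sparse semi-algebraic set, for all $n$ and all $J$ with $|J|=d$, is $2d-2$. If $s(J)=s$ is prescribed as well, the least $k$ is $d$ for $s=0$ and $2d-1-s$ for $1\leq s\leq d-1$.
\end{cor}

The idea of the proof is to prescribe $m$ very high odd power sums, all but the last being zero, and to make $p_2$ almost as small as possible. This will force every solution to begin, after reordering, with coordinates close to
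$$\sqrt m,\ -\sqrt m,\ \sqrt{m-1},\ -\sqrt{m-1},\ \dots,\ \sqrt2,\ -\sqrt2,\ \pm1,\ 0 .$$
We need some preparation. Fix $m\geq1$ and consider the odd numbers $\theta_i:=i^2+i-1$ for $1\leq i\leq m$. Thus $\theta_1=1$. Put
$$g_k:=\theta_{m+1-k}-\theta_{m-k}=2(m+1-k)\quad(1\leq k<m),\qquad g_m:=1 .$$
We write $A\lesssim B$ if $A\leq CB$ with a positive constant $C$ depending only on $m$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

For $0\leq r<m$ and $t=(t_1,\dots,t_r)$ with $t_1>\dots>t_r>0$, let $\Lambda_t$ be the monic polynomial of degree $\theta_m-1$ with exponents in $\{\theta_{m-r}-1,\dots,\theta_m-1\}$ which vanishes at $t_1,\dots,t_r$. Explicitly,
\begin{equation}\label{eq:det}
\Lambda_t(T)=\frac{W_{r+1}(t_1,\dots,t_r,T)}{W_r(t_1,\dots,t_r)},
\end{equation}
where $W_{r+1}$ is the generalized Vandermonde determinant formed with these $r+1$ exponents in increasing order, and $W_r$ is formed with the first $r$ of them (with $W_0=1$). By Proposition \ref{prop:des}, the denominator is non-zero, and the $t_k$ are simple roots of $\Lambda_t$ and its only positive roots.

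\begin{lemma}\label{le:schur}
For $0<T<t_r$, or for all $T>0$ if $r=0$, we have
$$|\Lambda_t(T)|\asymp T^{\theta_{m-r}-1}\prod_{k=1}^r(t_k-T)\,t_k^{g_k-1}.$$
\end{lemma}
\begin{proof}
Up to sign, a generalized Vandermonde determinant is the ordinary one times a Schur polynomial $\sigma_\lambda$. This polynomial has non-negative coefficients, contains $X^\lambda$ with coefficient $1$, and all its exponent vectors are dominated by $\lambda$ \cite[Chapter I, \S\S3, 5, 6]{Mac}. Hence $x^\lambda\leq\sigma_\lambda(x)\leq\sigma_\lambda(1,\dots,1)x^\lambda$ for $x$ with positive decreasing coordinates. The numerator of \eqref{eq:det} has $\lambda_k=\theta_{m+1-k}-1-(r+1-k)$ for $k\leq r+1$, and the denominator has $\mu_k=\theta_{m-k}-1-(r-k)$ for $k\leq r$. Now use $\lambda_k-\mu_k=g_k-1$ and $\lambda_{r+1}=\theta_{m-r}-1$.
\end{proof}

To obtain estimates independent of $n$, we work with infinite sequences. Let $\X$ be the set of real sequences $x$ with $|x_1|\geq|x_2|\geq\cdots$ and $p_2(x)<\infty$. To an absolutely summable $z\in\X$ we attach the functions
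$$N(T):=\sum_{i\,:\,|z_i|>T}\sgn z_i\quad(T>0),\qquad R(\tau):=\sum_i\min\{|z_i|,\tau\}\quad(\tau\geq0).$$
Termwise integration gives, for odd $\theta$,
\begin{equation}\label{eq:N}
p_\theta(z)=\theta\int_0^\infty N(T)\,T^{\theta-1}\,dT,\qquad\int_0^\tau|N(T)|\,dT\leq R(\tau).
\end{equation}
Counting the sign changes of such a function is a classical device, both for Chebyshev systems \cite{KS} and for equal sums of like powers \cite{Ste}. We use it in this form:
\begin{itemize}
\item[$(*)$] If $m\geq2$ and a step function $N$ changes sign at most $m-2$ times on $(a,\infty)$, where $a\geq0$, then $NP\geq0$ on $(a,\infty)$ for some non-zero polynomial $P$ with exponents in $\{\theta_1-1,\dots,\theta_{m-1}-1\}$.
\end{itemize}
Indeed, if there are $r$ sign changes, take a polynomial with $r+1$ of these exponents which vanishes at $r$ points separating the signs, and apply Proposition \ref{prop:des}.

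\begin{lemma}\label{le:est}
Let $z\in\X$ be absolutely summable, with $p_{\theta_i}(z)=0$ for all $i<m$.
\begin{enumerate}
\item Let $1\leq i\leq2m-2$. If $\sgn z_1+\dots+\sgn z_i\neq0$, or if $i$ is odd, then $|z_i|\lesssim R(|z_{i+1}|)$.
\item We have $|p_{\theta_m}(z)|\lesssim R(|z_{2m-1}|)\prod_{k<m}|z_{2k-1}|^{g_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_k:=\{T>0:|z_{2k+1}|\leq T<|z_{2k-1}|\}$. The values of $N$ on $I_k$ are integers differing by at most $1$, so $N$ does not change sign on $I_k$. Also $N$ vanishes for $T\geq|z_1|$.

$(1)$ Put $a:=|z_{i+1}|$. Since $R(a)\geq a$, we may assume $|z_i|>2a$ and, after scaling, $|z_i|=1$. A sum of an odd number of non-zero signs is non-zero, so under either hypothesis $|N|\geq1$ on $(1/2,1)$. On $(a,\infty)$ the function $N$ vanishes outside $I_1\cup\dots\cup I_{m-1}$ and hence changes sign at most $m-2$ times. Take $P$ as in $(*)$, with $\max_{[0,1]}|P|=1$. By \eqref{eq:N} we have $\int_0^\infty NP=0$. The equivalence of norms on a finite-dimensional space now gives
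$$1\lesssim\int_{1/2}^1|P|\leq\int_a^\infty NP=-\int_0^aNP\leq R(a).$$

$(2)$ Put $\tau:=|z_{2m-1}|$. Let $k_1<\dots<k_r$ be the indices $k<m$ with $\int_{I_k}|N|>0$. Let $\nu_l$ be the measure $|N(T)|\,dT$ on $I_{k_l}$, let $\nu:=\nu_1\otimes\dots\otimes\nu_r$, and define
$$\Lambda(T):=\frac{\int W_{r+1}(t,T)\,d\nu(t)}{\int W_r(t)\,d\nu(t)}.$$
For $r=0$ this means $\Lambda=T^{\theta_m-1}$. As $W_r$ has constant sign on the domain of integration, $\Lambda$ is an average of the polynomials $\Lambda_t$. Moreover $\int\Lambda\,d\nu_l=0$ for each $l$, because $W_{r+1}(t,T)$ is antisymmetric in $t_l$ and $T$. Since $N$ has one sign on each $I_k$, it follows that $\int_\tau^\infty N\Lambda=0$. Therefore
$$\frac{p_{\theta_m}(z)}{\theta_m}=\int_0^\infty N\Lambda=\int_0^\tau N\Lambda .$$
Let $0<T<\tau$. We have $t_l\leq|z_{2l-1}|$ for $l\leq r$, further $T\leq|z_{2l-1}|$ for $r<l<m$, and $\theta_{m-r}-1=g_{r+1}+\dots+g_{m-1}$. So Lemma \ref{le:schur} gives $|\Lambda(T)|\lesssim\prod_{k<m}|z_{2k-1}|^{g_k}$, and we conclude by \eqref{eq:N}.
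\end{proof}

The second estimate is attained up to a constant factor. The construction uses the Borsuk--Ulam theorem in the manner of the Hobby--Rice theorem \cite{HR}.

\begin{lemma}\label{le:ex}
Let $b_1>\dots>b_m>0$, with all ratios $b_k/b_{k+1}$ sufficiently large in terms of $m$. Then there is $z\in\X$ such that $|z_{2k-1}|=b_k$ for $k\leq m$, $z_i=0$ for $i\geq2m$, and
$$p_{\theta_i}(z)=0\quad(i<m),\qquad|p_{\theta_m}(z)|\gtrsim\prod_{k=1}^mb_k^{g_k}.$$
\end{lemma}
\begin{proof}
For $m=1$ take $z=(b_1,0,\dots)$. Let $m\geq2$ and $b_{m+1}:=0$. For $u$ on the boundary of $[-1,1]^m$ put $a_k:=b_k-|u_k|(b_k-b_{k+1})$ and $\varepsilon_k:=\sgn u_k$. The map
$$u\longmapsto\Bigl(\sum_{k=1}^m\varepsilon_k\bigl(b_k^{\theta_i}-a_k^{\theta_i}\bigr)\Bigr)_{i<m}\in\R^{m-1}$$
is continuous and odd, so it has a zero $u$ by the Borsuk--Ulam theorem. The function $N:=\sum_k\varepsilon_k\mathbf 1_{[a_k,b_k)}$ is then non-zero and orthogonal to $T^{\theta_i-1}$ for all $i<m$. By $(*)$ it has at least $m-1$ sign changes. So the $\varepsilon_k$ are non-zero and alternate, and $N$ is the function attached to
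$$z:=(\varepsilon_1b_1,-\varepsilon_1a_1,\dots,\varepsilon_mb_m,-\varepsilon_ma_m,0,\dots)\in\X .$$
Lemma \ref{le:est}(1) gives $b_k\lesssim R(a_k)\leq2ma_k$ for $k<m$. If the ratios are large enough, this implies $a_k>b_{k+1}$, that is $|u_k|<1$, for all $k<m$. Hence $|u_m|=1$ and $a_m=0$.

Finally let $t:=(a_1,\dots,a_{m-1})$. The product $N\Lambda_t$ does not change sign, so \eqref{eq:N} and Lemma \ref{le:schur} give
\[|p_{\theta_m}(z)|=\theta_m\int_0^\infty|N\Lambda_t|\geq\int_0^{b_m/2}|\Lambda_t|\gtrsim b_m\prod_{k<m}a_k^{g_k}\gtrsim\prod_{k=1}^mb_k^{g_k}.\qedhere\]
\end{proof}

\begin{definition}
A set $J$ with $j_1=2$ \emph{forces $k$ values} if there is $y\in\X$, with $y_i=0$ for $i>k$, such that $x_1,\dots,x_k$ are pairwise distinct for every $x\in\X$ satisfying
\begin{equation}\label{eq:force}
p_2(x)\leq p_2(y),\qquad p_j(x)=p_j(y)\quad\text{for all }j\in J\setminus\{2\}.
\end{equation}
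\end{definition}

\begin{lemma}\label{le:base}
For every sufficiently large odd $q$, the set $\{2,q\theta_1,\dots,q\theta_m\}$ forces $2m$ values.
\end{lemma}
\begin{proof}
Put $w_k:=m+1-k$, so that $g_k=2w_k$ for $k<m$ and $g_m=w_m$, and let $K:=g_1+\dots+g_m$. For large odd $q$, Lemma \ref{le:ex} applies to $b_k:=w_k^{q/2}$. Let $y$ consist of the real $q$-th roots of the terms of the sequence it provides. Then
\begin{equation}\label{eq:y}
p_2(y)\leq K,\qquad p_{q\theta_i}(y)=0\quad(i<m),\qquad|p_{q\theta_m}(y)|\gtrsim\prod_{k=1}^mw_k^{qg_k/2}.
\end{equation}
Suppose that for infinitely many odd $q$ there is a solution $x=x^{(q)}$ of \eqref{eq:force} in which two of the first $2m$ terms agree. After passing to a subsequence, $x_i^2\to v_i$ for $i\leq2m$, where $v_1\geq\dots\geq v_{2m}\geq0$ and $v_1+\dots+v_{2m}\leq K$.

We apply Lemma \ref{le:est} to $z:=(x_i^q)_i$. For every $i$,
$$R(|z_i|)=\sum_l\min\{|x_l|,|x_i|\}^q\leq K|x_i|^{q-2}.$$
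Raise the estimates of the lemma to the power $2/q$ and let $q\to\infty$, so that the constants tend to $1$. Part (1), for odd $i$, gives $v_{2k-1}=v_{2k}$ for $k<m$. Part (2) and \eqref{eq:y} give $\prod_{k\leq m}w_k^{g_k}\leq\prod_{k\leq m}v_{2k-1}^{g_k}$. With $\eta_k:=v_{2k-1}/w_k$ we thus have
$$\prod_{k=1}^m\eta_k^{g_k}\geq1,\qquad\sum_{k=1}^mg_k\eta_k+v_{2m}=\sum_{i=1}^{2m}v_i\leq\sum_{k=1}^mg_k .$$
The weighted inequality of arithmetic and geometric means, with its case of equality, shows that all $\eta_k=1$ and $v_{2m}=0$. In other words,
$$(v_1,\dots,v_{2m})=(m,m,m-1,m-1,\dots,2,2,1,0).$$
For large $q$, the only possible coincidence among $x_1,\dots,x_{2m}$ is therefore $x_{2k-1}=x_{2k}\neq0$ with $k<m$. But $v_{2k}>v_{2k+1}$ for every $k<m$, so for large $q$ the conclusion of Lemma \ref{le:est}(1) fails for $i=2k$. Hence $\sgn x_1+\dots+\sgn x_{2k}=0$ for every $k<m$. This means that $x_{2k-1}$ and $x_{2k}$ have opposite signs, a contradiction.
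\end{proof}

\begin{lemma}\label{le:step}
If $J$ forces $k$ values and has an odd element, then $J\cup\{j\}$ forces $k+1$ values for every sufficiently large $j$.
\end{lemma}
\begin{proof}
Let $y$ be as in the definition. Put $\kappa:=p_2(y)$, fix $L>\sqrt\kappa$, and let $y':=(L,y_1,y_2,\dots)$. Suppose that for infinitely many $j$ there is a solution $x=x^{(j)}$ of \eqref{eq:force} for $J\cup\{j\}$ and $y'$ in which two of the first $k+1$ terms agree.

We have $p_j(x)=L^j(1+o(1))$ and $|p_j(x)|\leq|x_1|^{j-2}(L^2+\kappa)$, so $\liminf|x_1|\geq L$. Hence $\sum_{i\geq2}x_i^2\leq\kappa+o(1)$, which gives $\sum_{i\geq2}|x_i|^j=o(L^j)$ and then $|x_1|\to L$. Along a subsequence, $x$ converges termwise to $(\varepsilon L,x_1^*,x_2^*,\dots)$ with $\varepsilon=\pm1$, $x^*\in\X$ and $p_2(x^*)\leq\kappa$. Since $x_i^2\leq(L^2+\kappa)/i$, dominated convergence applies to each exponent $e\in J\setminus\{2\}$ and gives
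$$(\varepsilon L)^e+p_e(x^*)=L^e+p_e(y).$$
Both $|p_e(x^*)|$ and $|p_e(y)|$ are at most $\kappa^{e/2}<L^e$, so an odd $e$ shows that $\varepsilon=1$. Thus $x^*$ satisfies \eqref{eq:force} for $J$ and $y$. The numbers $x_1^*,\dots,x_k^*$ are therefore distinct, and they are smaller than $L$. So the first $k+1$ terms of $x$ are eventually distinct along the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
$(1)$ Let $m:=d-s$. Lemma \ref{le:base} gives a set with $m+1$ elements and one change of parity which forces $2m$ values. Apply Lemma \ref{le:step} $s-1$ times, each time adding a new largest exponent whose parity differs from that of the previous one. The resulting set $J$ has $d$ elements, satisfies $s(J)=s$, and forces $2m+s-1=2d-1-s$ values. For $n\geq2d-1-s$, the corresponding $y$ may be regarded as a point of $\R^n$. Order the coordinates of any $x\in H_J(y)$ by decreasing absolute value and append zeros. This sequence satisfies \eqref{eq:force}, so $x$ has at least $2d-1-s$ distinct coordinates.

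$(2)$ For $s=d-1$ take $J=\{1,\dots,d\}$ and use the dimension argument at the start of this section. Otherwise take the set given by (1) for $d-1$ and $s-1$, and add the exponent $1$. The varieties from (1) remain sparse for the larger set, and $2(d-1)-1-(s-1)=2d-2-s$.
\end{proof}

The number of partitions in Corollary \ref{cor:upper} also has the optimal order, even if one allows any fixed number of parts.

\begin{prop}
Let $d\geq2$ and $J=\{1\}\cup\{2,4,\dots,2d-2\}$. Let $\Theta$ be a set of partitions of $n$ with at most $k$ parts each, such that every non-empty $J$-sparse variety meets $L_\vartheta$ for some $\vartheta\in\Theta$. Then $|\Theta|\geq(d-1)^{-k}\binom{n-1}{d-2}$.
\end{prop}
\begin{proof}
Choose a set $V=-V$ of $d-1$ real numbers whose positive elements are linearly independent over $\Q$. Let $y\in V^n$ and $x\in H_J(y)$. Then $\sum_iP(x_i)=\sum_iP(y_i)$ for every even polynomial $P$ of degree at most $2d-2$. The choice $P=\prod_{v\in V}(T-v)^2$ shows that $x\in V^n$. Interpolation in $T^2$ shows that each absolute value occurs equally often in $x$ and $y$. From $p_1(x)=p_1(y)$ and the linear independence we conclude that $x$ is a permutation of $y$.

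So every vector of multiplicities of the elements of $V$ must be realized in some $L_\vartheta\cap V^n$ with $\vartheta\in\Theta$. There are $\binom{n-1}{d-2}$ such vectors with positive entries, and $|L_\vartheta\cap V^n|\leq(d-1)^k$.
\end{proof}

Finally we turn to the question in \cite{Rie}. For general generators the principle already fails for $d=2$.

\begin{prop}
Let $k\geq2$ and $n\geq j:=k(k+1)$. There are homogeneous generators $\varphi_1,\dots,\varphi_n$ of the ring of symmetric polynomials, with $\deg\varphi_i=i$, and a non-empty variety defined by polynomials in $\varphi_2$ and $\varphi_j$ which does not meet $A_k$.
\end{prop}
\begin{proof}
With $p_0:=n$, the Cauchy--Binet formula gives the classical subdiscriminant identity
$$h:=\det(p_{a+b})_{0\leq a,b\leq k}=\sum_{|I|=k+1}\ \prod_{i,l\in I,\ i<l}(X_i-X_l)^2 .$$
So $h$ is a form of degree $j$ with real zero set $A_k$, and it is a polynomial in $p_1,\dots,p_{2k}$. Choose a unit vector $y\notin A_k$ and $0<\varepsilon<h(y)/2$. Put $\varphi_j:=h+\varepsilon p_j$ and $\varphi_i:=p_i$ for $i\neq j$. These are generators because $2k<j$. On the unit sphere $|p_j|\leq1$, so $\varphi_j\leq\varepsilon<\varphi_j(y)$ at all unit vectors in $A_k$. The variety $\{\varphi_2=1,\ \varphi_j=\varphi_j(y)\}$ has the required property.
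\end{proof}

{\bf Open question:}

Our bounds are optimal as functions of $d$ and $s$, but we have not determined the optimal bound for each individual set $J$. Does it depend only on the sequence of parities of $j_1,\dots,j_d$? A first case to settle is that of odd exponents followed by even ones, where Theorem \ref{thm:upper} gives $2d-3$ for $d\geq3$, and we do not know whether this is attained for $d\geq4$.

\begin{thebibliography}{99}
\bibitem{ABDR} J. Acevedo, G. Blekherman, S. Debus and C. Riener, \emph{The wonderful geometry of the Vandermonde map}, arXiv:2303.09512.
\bibitem{Arn} V. I. Arnold, \emph{Hyperbolic polynomials and Vandermonde mappings}, Funct. Anal. Appl. 20 (1986), 125--127.
\bibitem{FRS} T. Friedl, C. Riener and R. Sanyal, \emph{Reflection groups, reflection arrangements, and invariant real varieties}, Proc. Amer. Math. Soc. 146 (2018); arXiv:1602.06732.
\bibitem{HR} C. R. Hobby and J. R. Rice, \emph{A moment problem in $L_1$ approximation}, Proc. Amer. Math. Soc. 16 (1965), 665--670.
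\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem{LS} A. Lien and R. Schabert, \emph{Shellable slices of hyperbolic polynomials and the degree principle}, arXiv:2402.05702.
\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{McS} E. J. McShane, \emph{The Lagrange multiplier rule}, Amer. Math. Monthly 80 (1973), 922--925.
\bibitem{Rie} C. Riener, \emph{Symmetric semi-algebraic sets and non-negativity of symmetric polynomials}, J. Pure Appl. Algebra 220 (2016); arXiv:1409.0699.
\bibitem{RS} C. Riener and R. Schabert, \emph{Linear slices of hyperbolic polynomials and positivity of symmetric polynomial functions}, arXiv:2203.08727.
\bibitem{Ste} J. Steinig, \emph{On some rules of Laguerre's, and systems of equal sums of like powers}, Rend. Mat. (6) 4 (1971), 629--644.
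\bibitem{Tim} V. Timofte, \emph{On the positivity of symmetric polynomial functions. Part I: General results}, J. Math. Anal. Appl. 284 (2003), 174--190.
\bibitem{Urs} H. D. Ursell, \emph{Inequalities between sums of powers}, Proc. London Math. Soc. (3) 9 (1959), 432--450.
\end{thebibliography}

\end{document}
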